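# Step size limits for the inertial reflected forward-backward method on regularized least squares problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inertial reflected Krasnosel'skiĭ-Mann iteration of Izuchukwu and Shehu gives a forward-backward method that converges for step sizes $\gamma\le 2/L$ when the relaxation $\alpha$ is small in terms of the inertia $\theta$. We study how far these restrictions can be lifted, for constant parameters, on solvable least squares problems with a convex regularizer. Put $d=(1-\alpha)(1-\theta)$ and $\Lambda=(\alpha+d)(\alpha+4d)/\alpha$. On a region containing all constant parameters allowed by Izuchukwu and Shehu, weak convergence holds on all such problems if and only if $\gamma L<2(2-d)/(3\alpha)$. For arbitrary $\alpha\in(0,1)$ and $\theta\in[0,1)$, the critical value of $\gamma L$ is at least $1+\Lambda/(1+12\Lambda)$. As $\Lambda\to0$, it is at most $1+\frac43\Lambda+O(\Lambda^2)$, although the linear stability limit tends to infinity. For small $\Lambda$ we also construct a well-conditioned LASSO problem with $\gamma L\le1+4\Lambda$ on which the method has a cycle. Hence the method converges on all LASSO problems for all $(\alpha,\theta)$ exactly when $\gamma L\le1$.

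**KEYWORDS** Inertial reflected step; forward-backward splitting; LASSO; critical step size; periodic orbit

**2020 MSC CLASSIFICATIONS** 47J25; 65K05; 90C25

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $M\neq0$ is a bounded linear operator from $H$ into another real Hilbert space, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We consider
$$\min_{x\in H}\ \tfrac12\|Mx-c\|^2+g(x), \tag{1}$$
and always assume that a minimizer exists. We call (1) a *LASSO problem* if $H=\mathbb R^N$ and $g$ is a positive multiple of $\|\cdot\|_1$. Write $L=\|M\|^2$. For $\gamma>0$, the minimizers are the fixed points of
$$Tx=\operatorname{prox}_{\gamma g}\big(x-\gamma M^*(Mx-c)\big),$$
which is nonexpansive when $\gamma L\le2$.

Building on the general inertial iteration of Dong et al. [2] and the reflected iteration of Iyiola et al. [3], Izuchukwu and Shehu [1] introduced a method whose constant-parameter form is: $x_0,x_1\in H$,
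$$\begin{cases}z_n=2x_n-x_{n-1},\\ y_n=x_n+\theta(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha)y_n+\alpha Tz_n.\end{cases}\tag{2}$$
Here $\alpha\in(0,1)$ and $\theta\in[0,1)$. We set
$$b=(1-\alpha)\theta,\qquad d=(1-\alpha)(1-\theta),\qquad D=\alpha+d=1-b .$$
After its auxiliary parameter is eliminated, [1, Proposition 4.3] gives weak convergence when
$$\gamma L\le2,\qquad (1-\alpha)(1-\theta)^2>2\alpha. \tag{3}$$
Two of the three test problems in [1] have the form (1), and the image restoration problem there is a LASSO problem.

Cortild and Peypouquet [4, Theorem 2.1] treated two general extrapolation steps. For (2), their hypothesis becomes
$$\gamma L\le2,\qquad d(d+3\alpha)>2\alpha. \tag{4}$$
This is weaker than (3), since (3) gives $d^2>2\alpha(1-\alpha)$ and $\alpha<\frac13$, hence $d>2\alpha$. Their computations with plane rotations indicate that the condition on $(\alpha,\theta)$ is essentially tight for general nonexpansive mappings. Those examples do not decide what happens for (1).

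Other known results suggest that (1) leaves more room. Without extrapolation, under-relaxation permits longer steps: see Mangasarian [5] for symmetric complementarity problems and Giselsson [6] for monotone inclusions with $\gamma L<4$. Without relaxation, the usual inertial forward-backward method converges for every constant inertia in $[0,1)$ if $\gamma L\le1$ [7]. For $\gamma L<1$, $T$ is a preconditioned gradient step on the convex forward-backward envelope. Ozaslan and Jovanović [8] use this fact to study a continuous-time system similar to the one behind (2). None of these results answers the following question.

*Question:* Given $\alpha$ and $\theta$, how large can $\gamma L$ be if (2) is to converge on every problem (1), or on every LASSO problem?

Let $S(\alpha,\theta)$ be the supremum of the numbers $s$ such that (2) converges weakly to a minimizer for every problem (1), every $\gamma\le s/L$ and all $x_0,x_1$. Define $S_1(\alpha,\theta)$ in the same way using only LASSO problems, so that $S\le S_1$. A counterexample at one value of $\gamma L$ gives one at every larger value: append a decoupled coordinate with larger curvature and start it at its minimizer. Put
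$$s_0=\frac{2(2-d)}{3\alpha},\qquad \Lambda=\frac{D(\alpha+4d)}{\alpha}=\alpha+5d+\frac{4d^2}{\alpha}. \tag{5}$$
Our results are as follows.

- We have $S=S_1=s_0$ if $d(d+3\alpha)\ge2\alpha$ or $b\le\frac15$. This gives the exact step size range for every pair $(\alpha,\theta)$ allowed by (3) or (4).
- For all parameters, $S\ge1+\Lambda/(1+12\Lambda)$.
- For small $\Lambda$, we have $S\le1+\frac43\Lambda+O(\Lambda^2)$ and $S_1\le1+4\Lambda$. Thus $S-1$ is determined asymptotically within a factor $\frac43$.

The convergence proofs use the multiplier method of Zames and Falb [9], which Lessard et al. [10] applied to optimization algorithms. Periodic counterexamples are known for scalar feedback systems [11] and for the heavy ball method [12]. From [12] we borrow the idea of realizing a rotating orbit through projection onto a convex hull. Our examples couple two frequencies, on which $I-\gamma M^*M$ has opposite signs.

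Section 2 gives a convergence criterion. Section 3 contains the main theorems, Section 4 their consequences for the choice of parameters, and Section 5 some remaining questions. We need one standard lemma.

**Lemma 1.1 (Opial [13]):** *Let $\emptyset\ne C\subset H$ and $\{w_n\}\subset H$. If $\|w_n-p\|$ converges for each $p\in C$ and all weak sequential cluster points of $\{w_n\}$ lie in $C$, then $\{w_n\}$ converges weakly to a point of $C$.*

## 2. Perspectives from feedback systems

Multiply the objective by $\gamma$, translate a minimizer to the origin, move the affine part of the smooth term into $g$, and subtract a constant. In this section we may then assume that
$$Tz=\operatorname{prox}_g(Qz),\qquad Q=I-A,\qquad A=A^*,\qquad 0\le A\le\gamma L\,I,\qquad g\ge g(0)=0 .$$
The conjugate $g^*$ is also nonnegative. With $u_n=Tz_n$, method (2) consists of the linear relations
$$\alpha u_n=x_{n+1}-(1-\alpha+b)x_n+bx_{n-1},\qquad z_n=2x_n-x_{n-1},\qquad \xi_n=Qz_n-u_n, \tag{6}$$
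together with the feedback $\xi_n\in\partial g(u_n)$.

For $x_n=e^{int}$, (6) gives $\alpha u_n=P(t)x_n$ and $z_n=Z(t)x_n$. In terms of $\sigma=\sigma(t)=2-2\cos t\in[0,4]$,
$$P=\alpha-\tfrac12(1+b)\sigma+iD\sin t,\qquad Z=1+\tfrac12\sigma+i\sin t .$$
Since $\sin^2t=\sigma(4-\sigma)/4$, we obtain $|Z|^2=1+2\sigma$ and
$$V:=|P|^2=\alpha^2+b\sigma(\sigma-2\alpha)+Dd\sigma=b(\sigma-\alpha)^2+D(\alpha^2+d\sigma)>0, \tag{7}$$
$$P\bar Z=R+i(d+\sigma)\sin t,\qquad R:=\alpha-\big(1-2\alpha-\tfrac32d\big)\sigma-\tfrac12\sigma^2. \tag{8}$$
For real $\rho$, define
$$H_0(\sigma,\rho)=V-\rho\alpha R,\qquad H_\pm(\sigma,\rho)=H_0\pm\tfrac12\rho\alpha(d+\sigma)(4-\sigma).$$
Then $H_++H_-=2H_0$, and
$$\operatorname{Re}(V-\rho\alpha P\bar Z)=H_0,\qquad \operatorname{Re}\big[(1-e^{\mp it})(V-\rho\alpha P\bar Z)\big]=\tfrac12\sigma H_\pm. \tag{9}$$

The first lemma holds for every $\gamma>0$, whether or not $T$ is nonexpansive. Its inequality (10) is familiar from projection and contraction methods [14].

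**Lemma 2.1:** *If $\sum_n\|x_n-x_{n-1}\|^2<\infty$, then $\{x_n\}$ converges weakly to a minimizer.*

***Proof:*** Put $v_n=x_n-x_{n-1}$ and $G_n=z_n-u_n$. By (6), $v_{n+1}=(1-d)v_n-\alpha G_n$, so $\sum\|G_n\|^2<\infty$.

Let $p$ be a minimizer. Then $-Ap\in\partial g(p)$, while $\xi_n=G_n-Az_n\in\partial g(u_n)$. Monotonicity of $\partial g$ gives
$$\langle(I+A)G_n,z_n-p\rangle\ge\|G_n\|^2+\langle A(z_n-p),z_n-p\rangle\ge0. \tag{10}$$
The points $w_n=x_n+\frac{1-d}{d}v_n$ satisfy
$$w_{n+1}=w_n-\tfrac\alpha dG_n,\qquad w_n-z_n=\tfrac{1-2d}dv_n.$$
In the equivalent Hilbert norm given by $\|x\|_*^2=\langle(I+A)x,x\rangle$, (10) therefore implies
$$\|w_{n+1}-p\|_*^2\le\|w_n-p\|_*^2+C\big(\|G_n\|^2+\|v_n\|^2\big)$$
for some constant $C$. Hence $\|w_n-p\|_*$ converges.

The vector $\xi_n+Au_n=(I-A)G_n$ is a subgradient of the objective at $u_n$, and it tends strongly to zero. Since $w_n-u_n\to0$, every weak cluster point of $\{w_n\}$ is a minimizer. Lemma 1.1 and $x_n-w_n\to0$ finish the proof. ■

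**Lemma 2.2:** *Let $m_0,m_+,m_-\ge0$ and $\Psi=m_0H_0+\sigma(m_+H_++m_-H_-)$. Suppose that $s,\eta>0$ satisfy*
$$\Psi(\sigma,1)\ge\eta\sigma,\qquad \Psi(\sigma,1-s)\ge0\qquad(0\le\sigma\le4).$$
*Then (2) converges weakly to a minimizer whenever $\gamma L<s$.*

***Proof:*** Since $\Psi$ is affine in $\rho$, after decreasing $\eta$ we have
$$\Psi(\sigma,\rho)\ge\eta\sigma\qquad(0\le\sigma\le4,\quad 1-\gamma L\le\rho\le1). \tag{11}$$
On this set, $H_\pm$ are bounded. Also $H_0\ge-C\sigma$ for some $C$, because $H_0(0,\rho)=(1-\rho)\alpha^2\ge0$. We may thus increase the three coefficients slightly and assume that they are all positive.

By the intermediate value theorem, there is $\mu>0$ such that
$$\kappa_\pm:=2\mu m_\pm\in(0,1),\qquad (1-\kappa_+)(1-\kappa_-)=\mu m_0 .$$
Consequently,
$$(1-\kappa_+e^{-it})(1-\kappa_-e^{it})=\mu\big[m_0+2m_+(1-e^{-it})+2m_-(1-e^{it})\big]. \tag{12}$$

Define
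$$E_n=\langle u_n-\kappa_+u_{n-1},\ \xi_n-\kappa_-\xi_{n-1}\rangle,\qquad g_n=g(u_n),\qquad g_n^*=g^*(\xi_n).$$
The Fenchel-Young inequality gives $\langle u_j,\xi_l\rangle\le g_j+g_l^*$, with equality when $j=l$. So, for $n\ge2$,
$$E_n\ge(1-\kappa_-)(g_n-\kappa_+g_{n-1})+(1-\kappa_+)(g_n^*-\kappa_-g_{n-1}^*).$$
Since $g,g^*\ge0$, it follows that
$$\sum_{n=2}^kE_n\ge-g_1-g_1^*\qquad(k\ge2). \tag{13}$$

Fix $k\ge2$. Set $\tilde x_n=0$ for $n<0$ and $\tilde x_n=x_n$ for $0\le n\le k+1$. Continue this sequence by the first relation in (6), with inputs $\tilde u_n=\kappa_+^{\,n-k}u_k$ for $n>k$. Both roots of $\zeta^2-(1-\alpha+b)\zeta+b$ lie in the open unit disc, so $\tilde x_n$ decays geometrically.

Define $\tilde u_n,\tilde z_n,\tilde\xi_n$ on all of $\mathbb Z$ by (6), and form $\tilde E_n$ from them. Then $\tilde E_n=0$ for $n>k$, and $\tilde E_n=E_n$ for $2\le n\le k$. The finitely many nonzero terms with $n\le1$ do not depend on $k$. By (13), $\sum_{\mathbb Z}\tilde E_n$ is bounded below independently of $k$.

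In the complexification of $H$, let $\hat x(t)=\sum\tilde x_ne^{-int}$. Choose $\rho(t)\in[1-\gamma L,1]$ with $\langle Q\hat x(t),\hat x(t)\rangle=\rho(t)\|\hat x(t)\|^2$. Parseval's identity, (9), (12) and (11) give
$$-\sum_{\mathbb Z}\tilde E_n=\frac{\mu}{2\pi\alpha^2}\int_{-\pi}^{\pi}\Psi(\sigma(t),\rho(t))\,\|\hat x(t)\|^2\,dt\ \ge\ \frac{\mu\eta}{\alpha^2}\sum_{\mathbb Z}\|\tilde x_n-\tilde x_{n-1}\|^2 .$$
Thus $\sum_{n=1}^{k+1}\|x_n-x_{n-1}\|^2$ is bounded in $k$, and Lemma 2.1 applies. ■

We record the values at $\rho=1$. With $E=d^2+\frac32\alpha d-\alpha$, expansion gives
$$\begin{aligned}H_0(\sigma,1)&=E\sigma+(b+\tfrac12\alpha)\sigma^2,\\ H_+(\sigma,1)&=2\alpha d+(\alpha+Dd)\sigma+b\sigma^2,\\ H_-(\sigma,1)&=-2\alpha d+(d^2+2\alpha d-3\alpha)\sigma+(1-d)\sigma^2.\end{aligned}\tag{14}$$
The following choice will be used twice:
$$r=1+\frac{8d}\alpha,\qquad \Psi_r=\sigma(H_++rH_0). \tag{15}$$
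It corresponds to $(m_0,m_+,m_-)=(0,1+\frac r2,\frac r2)$.

**Lemma 2.3:** *For all $\alpha\in(0,1)$ and $\theta\in[0,1)$, there is $\eta>0$ such that $\Psi_r(\sigma,1)\ge\eta\sigma$ on $[0,4]$.*

***Proof:*** By (14),
$$(H_++rH_0)(\sigma,1)=\frac{2d}{\alpha}\big(\alpha^2-4\alpha X\sigma+4Y\sigma^2\big),$$
where
$$X=1-\frac{D+r(d+\frac32\alpha)}8\le1-\frac{5\alpha}{16}-\frac{3d}2,$$
$$Y=\frac{\alpha}{8d}\Big(b+r\big(b+\tfrac12\alpha\big)\Big)\ge1-d-\frac\alpha2+\frac{\alpha^2}{16d}.$$
Thus $X<1$ and $Y>0$. By the arithmetic-geometric mean inequality,
$$Y-X\ge\frac d2+\frac{\alpha^2}{16d}-\frac{3\alpha}{16}>0.$$
Either $X\le0$ or $X^2<X<Y$. In both cases the quadratic is positive on $[0,4]$. ■

## 3. Main results

We first determine the exact step size range on a region that contains all pairs allowed by (3) and (4).

**Theorem 3.1:** *Let $\alpha\in(0,1)$ and $\theta\in[0,1)$ satisfy at least one of the conditions*

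(i) $d(d+3\alpha)\ge2\alpha$;

(ii) $(1-\alpha)\theta\le\frac15$.

*If $\gamma L<s_0$, then (2) converges weakly to a minimizer for every problem (1) and all $x_0,x_1$. For every $s\ge s_0$, there is a LASSO problem with $\gamma L=s$ on which (2) has an orbit of period two. In particular, $S=S_1=s_0$.*

***Proof:*** Put $\rho_0=1-s_0$. Then
$$3\alpha\rho_0=-(4-2d-3\alpha)=P(\pi),\qquad Z(\pi)=3. \tag{16}$$
For the counterexample, take $\gamma=1$ and minimize $\frac{s_0}2(x-1-1/s_0)^2+|x|$ on $\mathbb R$. Near the minimizer $1$, we have $Tz=1+\rho_0(z-1)$. By (16), $x_n=1+(-1)^nh$ is an orbit for small $h>0$. Larger values of $\gamma L$ follow by appending a coordinate.

For convergence, we apply Lemma 2.2 with $s=s_0$. By (16), $H_0(4,\rho_0)=0$. Comparing constant and leading coefficients gives
$$H_j(\sigma,\rho_0)=\tfrac16(4-\sigma)\,\ell_j(\sigma),\qquad j\in\{0,+,-\},$$
where
$$\begin{aligned}\ell_0&=\alpha(2-d)+(4d+3\alpha-2)\sigma,\\ \ell_+&=\alpha(2-d)-d(4-2d-3\alpha)-6b\sigma,\\ \ell_-&=\alpha(2-d)+d(4-2d-3\alpha)+2(1+d)\sigma.\end{aligned}$$

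*Case 1: $d\ge\frac12$.* Take $\Psi=H_0$. Here $E=d^2-\alpha(1-\frac32d)\ge(1-\alpha)/4>0$, and $\Psi(\sigma,1)\ge E\sigma$ by (14). Both coefficients of $\ell_0$ are positive, so $\Psi(\sigma,\rho_0)\ge0$.

*Case 2: (i) holds and $d<\frac12$.* Take
$$\Psi=mH_0+\sigma H_-,\qquad m=\frac{d(2-d)}{1-2d}.$$
Since $(2-d)(1-\frac32d)>2(1-2d)$, we have $m(1-\frac32d)>2d$. Condition (i) reads $d^2\ge\alpha(2-3d)$, and it implies
$$\alpha\le d,\qquad E\ge\alpha\big(1-\tfrac32d\big),\qquad d^2+2\alpha d-3\alpha\ge-\alpha(1+d)\ge-2d .$$
Hence $mE>2\alpha d$ and $m(b+\frac12\alpha)\ge m(1-\frac32d)>2d$. By (14), the quadratic $\Psi(\sigma,1)/\sigma$ has three positive coefficients. At $\rho_0$, it remains to note that
$$m\ell_0+\sigma\ell_-=m\alpha(2-d)+\alpha(3m+2-4d)\sigma+2(1+d)\sigma^2>0 .$$

*Case 3: (ii) holds.* Take $\Psi=\Psi_r$. By Lemma 2.3, we need only show that $\ell_++r\ell_0\ge0$ on $[0,4]$. The value of this affine function at zero is
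$$4\alpha+\alpha d+12d-6d^2\ge4(1-b).$$
Since $r\ge1$ and $4d+3\alpha-2=1+d-3b>0$, its slope is at least $1-9b$. Its value at $\sigma=4$ is therefore at least $8-40b\ge0$. ■

**Remark 3.2:** (a) Condition (ii) covers the reflected method $\theta=0$ for every $\alpha\in(0,1)$. It also covers every $\theta$ when $\alpha\ge\frac45$.

(b) The period-two example does not use (i) or (ii), so $S_1\le s_0$ always. The number $s_0$ is the linear stability limit. Indeed, for $g=0$, an eigenvalue $a>0$ of $\gamma M^*M$ has characteristic polynomial
$$\zeta^2-(2-d-2\alpha a)\zeta+(1-d-\alpha a),$$
whose roots lie in the open unit disc exactly when $a<s_0$.

The next result assumes no relation between $\alpha$ and $\theta$.

**Theorem 3.3:** *Let $\alpha\in(0,1)$ and $\theta\in[0,1)$. If*
$$\gamma L<1+\frac{\Lambda}{1+12\Lambda},$$
*then (2) converges weakly to a minimizer for every problem (1) and all $x_0,x_1$.*

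***Proof:*** Put $\varepsilon=\Lambda/(1+12\Lambda)$. By Lemmas 2.2 and 2.3, it suffices to show that $(H_++rH_0)(\sigma,-\varepsilon)\ge0$ on $[0,4]$. Since $H_+=V+\rho\alpha[2d-\alpha+(1+2b)\sigma]$, we have
$$(H_++rH_0)(\sigma,-\varepsilon)=\frac{1+r}{1+12\Lambda}\big[(1+12\Lambda)V+DB\big],$$
where
$$B=\tfrac12\big[(\alpha+8d)R-\alpha(2d-\alpha)-\alpha(1+2b)\sigma\big].$$
Using $1+2b\le3$ and $R\ge\alpha-\sigma-\frac12\sigma(\sigma-4\alpha)$, we get
$$B\ge\alpha^2+3\alpha d-(2\alpha+4d)\sigma-\tfrac14(\alpha+8d)\sigma(\sigma-4\alpha). \tag{17}$$

*Case 1: $D\ge\frac12$.* We claim that $V\ge\alpha\sigma/4$. By (7), $V\ge D\alpha^2\ge\alpha\sigma/4$ when $\sigma\le2\alpha$, and $V\ge\alpha^2\ge\alpha\sigma/4$ when $2\alpha\le\sigma\le4\alpha$. When $4\alpha\le\sigma\le4$, a termwise comparison gives
$$V=\alpha^2+b\sigma(\sigma-2\alpha)+Dd\sigma\ge(\alpha+b+d)\frac{\alpha\sigma}4=\frac{\alpha\sigma}4 .$$
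Now (17) and $\sigma\le4$ give $B\ge-3(\alpha+4d)\sigma$. Hence $DB\ge-3\Lambda\alpha\sigma\ge-12\Lambda V$, as required.

*Case 2: $D<\frac12$.* Here $b>\frac12>\alpha$. Put $y=\sigma-\alpha$. From (7), (17) and $\sigma(\sigma-4\alpha)\le y^2$,
$$V+DB\ge\big[by^2-D(2\alpha+3d)y\big]-\tfrac14D(\alpha+8d)y^2 .$$
The subtracted term is at most $\frac12\Lambda\alpha y^2\le\frac12\Lambda V$. The bracket is nonnegative if $y\le0$. If $y>0$, then $V\ge D^2\alpha$. Since $(2\alpha+3d)^2\le4D(\alpha+4d)=4\Lambda\alpha$, the bracket is then at least
$$-\frac{D^2(2\alpha+3d)^2}{4b}\ge-2\Lambda D^2\alpha\ge-2\Lambda V .$$
Thus $V+DB\ge-\frac52\Lambda V$, which suffices. ■

We now show that Theorem 3.3 is nearly optimal for small $\Lambda$. In the rest of this section, $O(\cdot)$ has absolute constants, and $o(1)$ refers to $\Lambda\to0$, uniformly in all other quantities. By (5),
$$\alpha\le D\le\Lambda,\qquad \Lambda/4\le D^2/\alpha\le\Lambda,\qquad (\alpha+4d)^2/\alpha\le4\Lambda .$$
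At frequency $t$, the first two relations in (6) say that $u_n=\lambda(t)z_n$, where
$$\lambda(t)=\frac{P}{\alpha Z}=\frac{R+i(d+\sigma)\sin t}{\alpha(1+2\sigma)}. \tag{18}$$
Write $\lambda_j=\lambda(j\varphi)$. Suppose that $2\varphi=\sqrt\alpha\,(1+O(\delta))$, where $\delta$ is $\Lambda$ or $\sqrt\Lambda$. Substitution in (18) gives
$$\operatorname{Re}\lambda_1=\frac34+O(\delta),\qquad \operatorname{Im}\lambda_1=\frac{\alpha+4d}{8\sqrt\alpha}(1+O(\delta)),\qquad \operatorname{Im}\lambda_2=\frac D{\sqrt\alpha}(1+O(\delta)). \tag{19}$$
In particular,
$$\operatorname{Im}\lambda_1\operatorname{Im}\lambda_2=\frac\Lambda8(1+O(\delta)). \tag{20}$$

**Theorem 3.4:** *For all parameters with $\Lambda$ sufficiently small, there is a least squares problem over a compact convex subset of $\mathbb R^4$, with $\gamma L=1+\frac43\Lambda+O(\Lambda^2)$, on which (2) has a bounded nonconvergent orbit. Consequently,*
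$$\Lambda-12\Lambda^2\le S(\alpha,\theta)-1\le\tfrac43\Lambda+O(\Lambda^2).$$

***Proof:*** The positive root of $R$, as a polynomial in $\sigma$, is $\alpha(1+O(\Lambda))$. Choose $\varphi\in(0,\pi/2)$ so that $\sigma(2\varphi)$ equals this root. Then (19) and (20) hold with $\delta=\Lambda$, and $\lambda_2=i\tau$ with $\tau>0$.

Write $\lambda_1-|\lambda_1|^2=a_1+ia_2$. Then $a_1=\frac3{16}+O(\Lambda)$, $a_2=\operatorname{Im}\lambda_1>0$ and $a_2^2=O(\Lambda)$. Define positive numbers $k,h,\varepsilon$ by
$$k=\frac{a_1^2-a_2^2}{2a_1},\qquad 2h^2\tau^2=k,\qquad \varepsilon=\frac{a_2\tau}k .$$
We have $k=\frac3{32}+O(\Lambda)$, so (20) gives $\varepsilon=\frac43\Lambda+O(\Lambda^2)$.

Identify $\mathbb R^4$ with $\mathbb C^2$ and put
$$z(t)=(e^{it},he^{2it}),\qquad u(t)=(\lambda_1e^{it},h\lambda_2e^{2it}),\qquad C=\operatorname{conv}\{u(t):t\in\mathbb R\}.$$
We minimize $\frac{1+\varepsilon}2|x^{(2)}|^2$ over $(x^{(1)},x^{(2)})\in C$, with $\gamma=1$. Then $L=1+\varepsilon$, and $Tz$ is the projection of $Qz$ onto $C$, where $Q=\operatorname{diag}(1,-\varepsilon)$. Since $2h^2\varepsilon\tau=a_2$, for all real $t,t'$ we have
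$$\begin{aligned}\langle Qz(t')-u(t'),\,u(t')-u(t'+t)\rangle&=a_1(1-\cos t)+a_2\sin t-h^2\tau^2(1-\cos2t)-h^2\varepsilon\tau\sin2t\\&=(1-\cos t)\big[a_1-k+a_2\sin t-k\cos t\big].\end{aligned}$$
This is nonnegative because $a_1-k=\sqrt{a_2^2+k^2}$. Hence $Tz(t')=u(t')$ for every $t'$. By (18),
$$x_n=\Big(\frac{e^{in\varphi}}{Z(\varphi)},\ \frac{he^{2in\varphi}}{Z(2\varphi)}\Big)$$
is an orbit of (2), and it does not converge. The lower bound on $S$ follows from Theorem 3.3. ■

The set $C$ was built from the orbit. In a LASSO problem the regularizer is prescribed, so the second frequency has to be generated by soft thresholding. We achieve this with an exact form of harmonic balance, in which a circulant matrix removes all higher harmonics.

**Theorem 3.5:** *There is an absolute constant $\Lambda_0>0$ with the following property. If $\Lambda\le\Lambda_0$ and $N=\lceil4\pi/\sqrt\alpha\,\rceil$, there is a symmetric positive definite circulant $N\times N$ matrix $M$, with condition number less than $4$ and $\|M\|^2\le1+4\Lambda$, such that (2) with $\gamma=1$ has a nonconstant $N$-periodic orbit on*
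$$\min_{x\in\mathbb R^N}\ \tfrac12\big\|Mx-\tfrac32\mathbf 1\big\|^2+\|x\|_1. \tag{21}$$
*In particular, $S_1(\alpha,\theta)\le1+4\Lambda$.*

***Proof:*** *Step 1: the frequencies.* Let $\varphi=2\pi/N$. Then
$$\sqrt\alpha\Big(1-\frac{\sqrt\alpha}{4\pi}\Big)\le2\varphi\le\sqrt\alpha,$$
so (19) and (20) hold with $\delta=\sqrt\Lambda$. By (8) and (18),
$$|\operatorname{Re}\lambda_2|\le1-\frac{\sigma(2\varphi)}\alpha+O(D)\le\frac{\sqrt\alpha}{2\pi}+O(D).$$
Since $D/\sqrt\alpha\ge\sqrt\alpha$, it follows that $|\operatorname{Re}\lambda_2|/\operatorname{Im}\lambda_2\le\frac1{2\pi}+o(1)$. Therefore
$$\frac{(\operatorname{Im}\lambda_2)^2}{|\lambda_2|^2}\ge\frac{4\pi^2}{4\pi^2+1}-o(1). \tag{22}$$

*Step 2: a thresholded wave.* For $W\in\mathbb C$ with $|W|\le1$, set
$$w(t)=\tfrac12+\cos t+\operatorname{Re}(We^{2it}),\qquad U_j(W)=\frac2N\sum_{k=0}^{N-1}w(k\varphi)_+\,e^{-ijk\varphi},$$
where $w_+=\max\{w,0\}$. Each $U_j$ is bounded by $5$ and is $2$-Lipschitz in $W$. For $j=1,2$, the Riemann sum $U_j(0)$ tends to $\nu_j=\frac1\pi\int_{-2\pi/3}^{2\pi/3}(\frac12+\cos t)\cos jt\,dt$, that is,
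$$\nu_1=\frac23+\frac{\sqrt3}{4\pi},\qquad \nu_2=\frac{\sqrt3}{4\pi}.$$

The function $w_+w'=\frac12(w_+^2)'$ is Lipschitz and has mean zero. Its derivative is $1_{\{w>0\}}(w'^2+ww'')$ almost everywhere. This derivative has uniformly bounded variation, since $w$ has at most four zeros in a period. The $l$-th Fourier coefficient of $w_+w'$ is therefore $O(l^{-2})$.

The average of $w_+w'$ over the points $k\varphi$ is the sum of the Fourier coefficients whose indices are multiples of $N$. It is thus $O(N^{-2})=O(\alpha)$. Writing out this average gives
$$\operatorname{Im}U_1+2\operatorname{Im}(\overline WU_2)=O(\alpha). \tag{23}$$

*Step 3: matching the two harmonics.* For $\varepsilon\in[0,4\Lambda]$, we have $\varepsilon/|\lambda_2|=O(\sqrt\Lambda)$. For small $\Lambda$, the contraction principle gives a unique solution in the closed unit disc of
$$W=-\varepsilon\,U_2(W)/\lambda_2. \tag{24}$$
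This solution depends continuously on $\varepsilon$ and is $O(\sqrt\Lambda)$. Along it, $U_j=\nu_j+o(1)$ for $j=1,2$. Substituting (24) into (23), we obtain
$$\operatorname{Im}U_1=2\varepsilon|U_2|^2\,\frac{\operatorname{Im}\lambda_2}{|\lambda_2|^2}+O(\alpha).$$
Divide by $\operatorname{Im}\lambda_1\ge(1-o(1))\sqrt\alpha/8$, and use (20) and $16\nu_2^2=3/\pi^2$. This yields
$$\Phi(\varepsilon):=\frac{\operatorname{Im}U_1}{\operatorname{Im}\lambda_1}-\frac{\operatorname{Re}U_1}{\operatorname{Re}\lambda_1}=\frac3{\pi^2}\,\frac\varepsilon\Lambda\,\frac{(\operatorname{Im}\lambda_2)^2}{|\lambda_2|^2}-\frac43\nu_1+o(1).$$
For small $\Lambda$ we have $\Phi(0)<0$. By (22) we also have $\Phi(4\Lambda)>0$, because
$$\frac{48}{4\pi^2+1}>1.18>1.08>\frac43\nu_1 .$$
Fix a zero $\varepsilon\in(0,4\Lambda)$ of $\Phi$, and the corresponding $W$. Then $\rho_1:=\lambda_1/U_1$ is real, and
$$\rho_1=\frac3{4\nu_1}+o(1)\in(0.93,\,0.935).$$

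*Step 4: the problem and the orbit.* Index coordinates by $k\in\mathbb Z/N\mathbb Z$. Let $Q$ be the real symmetric circulant matrix whose eigenvalue on $(e^{ijk\varphi})_k$ is $\rho_1$ for $j=\pm1$, is $-\varepsilon$ for $j=\pm2$, and is $0$ otherwise. Put $M=(I-Q)^{1/2}$. Then $M\mathbf 1=\mathbf 1$ and $\|M\|^2=1+\varepsilon$. The squared condition number of $M$ is $(1+\varepsilon)/(1-\rho_1)$, which is less than $16$ for small $\Lambda$.

Since $P$ has no zeros, we can define the real vectors
$$(x_n)_k=\frac12\sum_{j\bmod N}\frac{\alpha U_j}{P(j\varphi)}\,e^{ij(n+k)\varphi}.$$
This sequence is $N$-periodic, and it is nonconstant because $U_1\ne0$. By Fourier inversion, $x_{n+1}=(1-\alpha)y_n+\alpha u_n$, where $(u_n)_k=w((n+k)\varphi)_+$. It remains to check that $u_n=Tz_n$.

In the expansion of $z_n$, the coefficient $\alpha U_j/P(j\varphi)$ is replaced by $U_j/\lambda(j\varphi)$. Hence $\rho_1U_1/\lambda_1=1$ and (24) give
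$$(Qz_n)_k=w((n+k)\varphi)-\tfrac12 .$$
The forward step for (21) is $Qz_n+\frac32\mathbf 1$, whose entries are $w((n+k)\varphi)+1$. Since $w\ge-\frac32$, soft thresholding at level $1$ maps these entries to $w((n+k)\varphi)_+$. Thus $Tz_n=u_n$. ■

**Remark 3.6:** Problem (21) is strongly convex, with minimizer $\frac12\mathbf 1$. Near this point, $T$ is affine with linear part $Q$. For small $\Lambda$, the eigenvalues of $I-Q$ lie in $(0,s_0)$, so by Remark 3.2(b) the method converges linearly from nearby starting points. A local analysis at the solution therefore cannot detect the cycle.

## 4. Applications

We now fix the step size and ask which pairs $(\alpha,\theta)$ are safe.

**Corollary 4.1:** *Fix $s=\gamma L>0$.*

(a) *If $s\le1$, then (2) converges weakly to a minimizer on every problem (1), for all $\alpha\in(0,1)$ and $\theta\in[0,1)$.*

(b) *If $s>1$, put $k=\frac1{10}\min\{\Lambda_0,(s-1)/4\}$. Whenever*
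$$(1-\theta)^2/k\le\alpha\le k,$$
*the method has a nonconstant periodic orbit on some LASSO problem with $\gamma L=s$.*

(c) *If $1<s\le\frac43$ and $1-\theta\le k$, then the set of $\alpha$ for which (2) converges on all LASSO problems, from all starting points, is not an interval.*

***Proof:*** Part (a) follows from Theorem 3.3.

In (b), $d\le1-\theta\le\sqrt{k\alpha}\le k$, so $\Lambda\le10k$ by (5). Apply Theorem 3.5 and append a coordinate to make $\gamma L=s$.

For (c), Theorem 3.1(i) gives convergence for all sufficiently small $\alpha$. Theorem 3.1(ii) gives it for $\alpha\ge\frac45$, since $s_0\ge2(1+\alpha)/(3\alpha)>\frac43$. By (b), convergence fails at $\alpha=1-\theta$. ■

So, on LASSO problems, the restriction $\alpha=O((1-\theta)^2)$ in (3) can be dropped when $\gamma L\le1$. For any fixed $\gamma L>1$, no sufficient condition of the form $\alpha\le a(\theta)$ can have $a(\theta)/(1-\theta)^2\to\infty$ as $\theta\to1$.

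**Example 4.2:** The relaxation sequences tested in [1, Section 5] tend to $1/11$, $1/31$ and $1/15001$. We take these limits as constant parameters, with the largest inertia tested for each. Theorem 3.1(i) then gives the following ranges for the class (1).

| $\alpha$ | $\theta$ | Range given by (3) or (4) | Exact range |
|---|---|---|---|
| $1/11$ | $0.5$ | $\gamma L\le2$ | $\gamma L<34/3$ |
| $1/31$ | $0.7$ | $\gamma L\le2$ | $\gamma L<106/3$ |
| $1/15001$ | $0.9$ | $\gamma L\le2$ | $\gamma L<57004/3$ |

## 5. Final remarks

For all constant parameters covered by [1] and [4], the step size in (2) can be raised on regularized least squares problems up to the linear stability limit $s_0/L$, and no further. For small $\Lambda$, the critical step size is instead $(1+\Theta(\Lambda))/L$, already on LASSO problems.

We have not determined $S$ exactly outside the region of Theorem 3.1. In particular, the leading coefficient in Theorem 3.4 is only located between $1$ and $\frac43$. We have not computed $\Lambda_0$, and we do not know whether $S=S_1$ for all parameters. The proofs use constant parameters and a quadratic smooth term. It would be interesting to extend Theorem 3.1 to the nondecreasing relaxation sequences allowed in [1].
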